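\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,enumitem}
\usepackage[numbers,sort&compress]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\la}{\lambda}
\newcommand{\tla}{\tilde{\lambda}}
\newcommand{\ze}{\zeta}
\newcommand{\om}{\omega}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sT}{\mathsf{T}}

\title{Sample Monotonicity of Optimally Tuned Ridge Regression\\
under Any Gaussian Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper asks whether one more training sample can increase the risk of
optimally tuned ridge regression. Nakkiran, Venkat, Kakade and Ma proved that
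it cannot when the features are isotropic Gaussian, and conjectured the same
for every covariance matrix. Later studies support the conjecture through
asymptotic or approximate risk formulas. We prove it for every sample size,
dimension, covariance, signal and noise level. More strongly, for each penalty
used with $n$ samples, we give an explicit random larger penalty that does at
least as well with $n+1$ samples, and whose law does not depend on the signal
or the noise. The proof rests on an exact formula that expresses the
finite-sample risk as a double integral.
\end{abstract}

\section{Introduction}

A basic expectation of a learning algorithm is that more data should not hurt
\citep{viering2019}. Least squares violates it, since its risk peaks when the
sample size is near the dimension \citep{belkin2019,hastie2022}. The standard
remedy is a tuned ridge penalty. Nakkiran et al.\ \citep{nakkiran2021} proved
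that the optimally tuned risk is non-increasing in the sample size for
isotropic Gaussian features, and showed that this can fail for non-Gaussian,
heteroscedastic data. They conjectured that monotonicity holds for Gaussian
features with an \textit{arbitrary} covariance
\citep[Section 6]{nakkiran2021}.

To our knowledge, the progress on this conjecture has been asymptotic or
approximate. Patil and Du \citep{patil2023} proved monotonicity in the limit
where sample size and dimension grow proportionally. Simon et al.\
\citep{simon2024} proved it for a deterministic approximation of the risk. Such
approximations have non-asymptotic error bounds \citep{cheng2024}, but these
bounds do not determine the sign of the change caused by a single sample.
Exact risk formulas are known for a determinantal surrogate of the i.i.d.\
design \citep{derezinski2020}, and exact monotonicity is known for other
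problems, such as Gaussian maximum likelihood estimation \citep{sellke2025}.

In this paper, we prove the conjecture in full. We derive an exact formula for
the risk under the i.i.d.\ Gaussian design and use it to compare $n$ samples
with $n+1$ samples, one eigen-direction at a time. The comparison uses the
same shift of the penalty for all directions, so it holds for every signal
and noise level at once.

\section{Preliminaries}

We work with a random design. Let $x \sim N(0,\Sigma)$ be a point in $\R^d$
with label $y = x^T\beta + \varepsilon$, where $\beta \in \R^d$ is fixed and
$\varepsilon$ is independent of $x$ with mean zero and variance
$\sigma^2 \geq 0$. Let $X \in \R^{n\times d}$ and $Y \in \R^n$ hold $n$
independent copies of $(x,y)$. For a penalty $\la > 0$, the ridge estimator and
its risk on a fresh pair $(x,y)$ are
\begin{equation}
\hat\beta_\la = (X^TX + \la I)^{-1}X^TY
\qquad\text{and}\qquad
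R_n(\la) = \E\,(y - x^T\hat\beta_\la)^2 .
\end{equation}
For $\la = 0$ we use the minimum-norm least squares estimator, and for $n=0$
the zero estimator. The optimally tuned risk is
\begin{equation}
R_n^* = \inf_{\la \geq 0} R_n(\la).
\end{equation}

The case $\Sigma = 0$ is trivial. Otherwise, after restricting to the range of
$\Sigma$ and rotating, we may assume that
$\Sigma = \mathrm{diag}(s_1,\ldots,s_d)$ with $s_1 \geq \cdots \geq s_d > 0$.
Let $J = \{2,\ldots,d\}$ and $J_0 = J \cup \{0\}$.

\subsection{Penalty Shift}

The shift is built from all eigenvalues \textit{except the largest}. Define
\begin{equation}
\label{eq:D}
D(t) = e^{\la t}\prod_{j\in J}(1+s_jt) = \sum_{k\geq 0} A_k(\la)\,t^k .
\end{equation}
For $j \in J$, let $A^j_k(\la)$ be the coefficients of $D(t)/(1+s_jt)$.
Coefficients with a negative index are zero. For $n \geq 1$, the polynomial
$A_n(\la)$ has degree $n$ and nonnegative coefficients. Thus, given $\la>0$,
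we can define a random \textit{shifted penalty} $\tla \geq \la$, independent of
the data, by
\begin{equation}
\label{eq:shift}
\Pr(\tla > u) = \frac{A_n(\la)}{A_n(u)}, \qquad u \geq \la .
\end{equation}

The analysis also uses the weights
\begin{equation}
\label{eq:pi}
\pi_0 = \frac{\la A_{n-1}}{A_n}, \qquad
\pi_j = \frac{s_jA^j_{n-1}}{A_n}, \qquad
\delta_j = \frac{A^j_{n-1}}{A_{n-1}} - \frac{A^j_n}{A_n} \qquad (j \in J),
\end{equation}
together with $\delta = \sum_{j\in J}\delta_j$ and $c = A_n/A_{n-1}$. We need
only the following facts about them.

\begin{lemma}
\label{lem:weights}
For $n \geq 1$ and $\la>0$:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $\sum_{j\in J_0}\pi_j = n$, and $1-\pi_j = A_n^j/A_n \in [0,1]$ for
$j\in J$.
\item $\partial_\la A_n = A_n/c$, \ $c\,\partial_\la\pi_0 = \delta$, and
$c\,\partial_\la\pi_j = -\delta_j$ for $j \in J$.
\item $\delta_j \geq 0$ for $j \in J$, and $\delta \leq 1$.
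\end{enumerate}
\end{lemma}

These quantities have a sampling interpretation. Select each $j \in J$
independently with probability $s_jt/(1+s_jt)$, which is a ridge leverage
score, and add a Poisson$(\la t)$ number of dummy items. Given that there are
$n$ items in total, $\pi_j$ is the probability that $j$ is selected and $\pi_0$
is the expected number of dummies. The quantity $\delta_j$ is the increase of
this probability when the total goes from $n-1$ to $n$.

\section{Main Results}

We start from the known isotropic case.

\begin{theorem}[\citep{nakkiran2021}]
If $\Sigma = I$, then $R^*_{n+1} \leq R^*_n$ for all $n$.
\end{theorem}

Our main theorem removes the assumption on $\Sigma$.

\begin{theorem}
\label{thm:main}
For all $d$, $\Sigma$, $\beta$ and $\sigma^2$, all $n \geq 1$ and all $\la>0$,
the shifted penalty (\ref{eq:shift}) satisfies
\begin{equation}
\label{eq:main}
\E_{\tla}\,[R_{n+1}(\tla)] \leq R_n(\la).
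\end{equation}
Consequently, $R^*_{n+1} \leq R^*_n$ for all $n \geq 0$.
\end{theorem}

We note three consequences.
\begin{itemize}
\item[(i)] The conjecture of \citep{nakkiran2021} is true. No relation between
$n$ and $d$ and no condition on the spectrum is needed.
\item[(ii)] Monotonicity holds for every penalty of the form $\la\, b^TBb$ on
the coefficient vector $b$, where $B$ is a fixed positive definite matrix.
Indeed, this is ordinary ridge regression on the Gaussian features $B^{-1/2}x$.
\item[(iii)] The law of $\tla$ does not involve $\beta$ or $\sigma^2$, so
monotonicity also holds when one penalty is tuned for an arbitrary prior on
$\beta$, or is shared by several responses. Since $\tla \geq \la$, it still
holds when the penalty is restricted to be at least some $\la_0$.
\end{itemize}

The one-dimensional case shows what the shift does.

\begin{remark}
If $d=1$, then $A_n = \la^n/n!$, so $\tla = \la U^{-1/n}$ with $U$ uniform on
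$(0,1)$. In particular, $\E[(n+1)/\tla] = n/\la$.
\end{remark}

In this example, the shift keeps the expected number of samples per unit of
penalty fixed. Some shift is necessary in (\ref{eq:main}), because for
$\beta=0$ and large $\la$ the risk
$R_n(\la) = \sigma^2(1 + ns_1^2/\la^2 + O(\la^{-3}))$ increases with $n$. At
the other extreme, the theorem covers the Gaussian design model of kernel ridge
regression.

\begin{remark}
\label{rem:hilbert}
Theorem \ref{thm:main} holds when $x$ and $\beta$ lie in a separable Hilbert
space and $\Sigma$ has finite trace.
\end{remark}

Our second result is the exact risk formula behind Theorem \ref{thm:main}. It
has two integration variables, $t>0$ and $\ze\in[0,1]$. Write $\om = 1-\ze^2$.
For a smooth function $f$ of $\ze$, define
\begin{equation}
\label{eq:M}
\sM_n[f] = f(1) - \int_0^1 \ze^{n-1}f'(\ze)\,d\ze .
\end{equation}
For $n\geq2$ this is the mean of $f$ under the density $(n-1)\ze^{n-2}$, and
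$\sM_1[f]=f(0)$. Let $p_0 = 0$, and for $1\leq j\leq d$ let
\begin{equation}
\label{eq:p}
p_j = \frac{s_jt}{1+s_jt}, \qquad
\bar p_j = 1 - \frac{1-p_j}{1-p_j^2\om}, \qquad
\rho_j = \frac{p_1-p_j}{1-p_j} \in [0,1].
\end{equation}
Given $i \in \{0,\ldots,d\}$, let $\mu_j = 3$ if $j=i$ and $\mu_j=1$ otherwise.
Define
\begin{equation}
\label{eq:f}
f_0 = \Lambda = \prod_{j=1}^d (1-p_j^2\om)^{-\mu_j/2}, \qquad
f_j = \Lambda\Big(1-\rho_j+\mu_j\rho_j\frac{\bar p_j}{p_j}\Big)
\quad (j\in J), \qquad
W = \frac{A_n\,t^{n-1}(1-p_i)^2}{D(t)} .
\end{equation}

\begin{theorem}
\label{thm:exact}
For $n\geq1$ and $\la>0$, we have
$R_n = \sigma^2R_{n,0} + \sum_{i=1}^d s_i\beta_i^2R_{n,i}$, where
\begin{equation}
\label{eq:exact}
R_{n,i}(\la) = \int_0^\infty W \sum_{j\in J_0}\pi_j(1-p_j)\,\sM_n[f_j]\;dt .
\end{equation}
\end{theorem}

For example, take $d=1$, $n\geq3$ and $\la\to0$. Then $R_{n,0}$ tends to the
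mean of $1/\ze$, which is $(n-1)/(n-2)$, the classical value for least squares.
The closest result we know is the double integral for the eigenvalue density of
a real correlated Wishart matrix, which Recher, Kieburg and Guhr
\citep{recher2010} obtained by supersymmetry. Our derivation is elementary. It
splits a Gaussian matrix into its action on one vector and an independent
remainder, and then uses Wishart moments. The same device gives the exact loss
of sketched least squares in \citep{bartan2023,yang2026}.

\section{Proof Sketches}

This section derives both theorems from claims that are proved in full in the
appendix. A prime denotes a derivative in $\ze$. Since
$1-p_j^2\om \geq 1/(1+s_1t)$, the functions $f_j$ and their derivatives grow at
most polynomially in $t$, while $1/D(t) \leq e^{-\la t}$. This justifies
differentiating under the integrals in $t$ and $\ze$.

\subsection{Theorem \ref{thm:main}}

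Fix $n\geq1$ and $i \in \{0,\ldots,d\}$. By Theorem \ref{thm:exact}, it suffices
to prove (\ref{eq:main}) for the component $R_{n,i}$. We will construct a
function $L$ with $0\leq L\leq R_{n,i}$ and
\begin{equation}
\label{eq:ode}
L - c\,\partial_\la L \geq R_{n+1,i} \qquad\text{for all } \la>0 .
\end{equation}

We first split $\sM_n-\sM_{n+1}$ as $\sS+\sT$, where
\begin{equation}
\label{eq:ST}
\sS[f] = -\int_0^1 \eta\,\ze^{n-1}(1-\ze)f'\,d\ze, \quad
\sT[f] = -\int_0^1 (1-\eta)\,\ze^{n-1}(1-\ze)f'\,d\ze, \quad
\eta = \frac{1}{2+\frac{3}{20}\om^2}.
\end{equation}
Both functionals are nonnegative on non-increasing functions, and every $f_j$
is positive and non-increasing in $\ze$ (Claim \ref{claim:f}). Let $L$ be the
right side of (\ref{eq:exact}) with the single term $\sM_n[f_0]$ replaced by
\begin{equation}
\sM_n[\Lambda]-\sT[\Lambda] = \sM_{n+1}[\Lambda]+\sS[\Lambda].
\end{equation}
Then $0\leq L\leq R_{n,i}$. The choice of $c$ gives the exact identity (Claim
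\ref{claim:identity})
\begin{equation}
\label{eq:identity}
\begin{split}
L - c\,\partial_\la L - R_{n+1,i}
= \int_0^\infty W\Big\{ & \la t\,\sS[\Lambda]
+ \sum_{j\in J}(1-\pi_j)p_j\,(\sS+\sT)[f_j] \\
& + \sum_{j\in J}\delta_j\big(\sT[\Lambda]-\sM_n[\Lambda-f_j]\big)\Big\}\,dt .
\end{split}
\end{equation}

Only the terms $-\sM_n[\Lambda-f_j]$ can be negative, and Claim \ref{claim:f}
bounds them uniformly in $j$ by
\begin{equation}
\label{eq:Gamma}
\Lambda - f_j \leq \Gamma := \tfrac12\,\Lambda\,\big(1-\sqrt{1-p_1^2\om}\,\big).
\end{equation}
In the first line of (\ref{eq:identity}), drop $\sT[f_j]$ and multiply the
remaining nonnegative terms by $\delta\in[0,1]$. This shows that
(\ref{eq:identity}) is at least
\begin{equation}
\label{eq:reduced}
\delta\int_0^\infty W\Big\{\la t\,\sS[\Lambda]
+ \sum_{j\in J}(1-\pi_j)p_j\,\sS[f_j] + \sT[\Lambda]-\sM_n[\Gamma]\Big\}\,dt .
\end{equation}
The integrand can be negative for small $t$, so we integrate by parts in $t$.
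By Claim \ref{claim:radial}, (\ref{eq:reduced}) is at least
\begin{equation}
\label{eq:reduced2}
\delta\int_0^\infty W\Big\{\sS\Big[\Lambda\Big(n+p_1-\sum_{j=1}^d
w_j\bar p_j\Big)\Big] + \sT[\Lambda]-\sM_n[\Gamma]\Big\}\,dt ,
\end{equation}
where the weights do not depend on $\ze$ and satisfy $w_1=\mu_1$,
$0\leq w_j\leq\mu_j$ and $\sum_j w_j\leq n+3$. Now the integrand is nonnegative
for every $t$. To see this, list each $p_j$ exactly $\mu_j$ times, give each
copy the weight $w_j/\mu_j$, and apply Claim \ref{claim:key}. This proves
(\ref{eq:ode}).

By Lemma \ref{lem:weights}(b), inequality (\ref{eq:ode}) reads
\begin{equation}
-\partial_\la\Big(\frac{L}{A_n}\Big) \geq
-\partial_\la\Big(\frac{1}{A_n}\Big)\,R_{n+1,i}.
\end{equation}
Integrate from $\la$ to $\infty$, use $L\geq0$ at the upper limit, and multiply
by $A_n(\la)$. In view of (\ref{eq:shift}), we obtain
$R_{n,i}(\la)\geq L(\la)\geq\E_{\tla}[R_{n+1,i}(\tla)]$, which proves
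(\ref{eq:main}).

It follows that $R^*_{n+1}\leq R_n(\la)$ for all $n\geq1$ and $\la>0$. The
cases $\la=0$ and $n=0$ follow by taking limits (Claim \ref{claim:limits}).
This completes the proof.

\subsection{Theorem \ref{thm:exact}}

Stack the test point on top of the training points, and write the result as
$G\Sigma^{1/2}$, where $G\in\R^{(n+1)\times d}$ has i.i.d.\ standard Gaussian
entries. Let $g^T$ be the first row of $G$ and let $H$ hold the other rows. Set
$g_0 = 1$, and define
\begin{equation}
\label{eq:K}
K = \la I + G\Sigma G^T, \qquad \alpha = \la+g^T\Sigma g, \qquad
\gamma = g^T\Sigma^2g .
\end{equation}
A change of variables on the sphere trades the matrix inverse in the risk for a
determinant. It gives the stated decomposition of $R_n$ with (Claim
\ref{claim:sphere})
\begin{equation}
\label{eq:sphere}
R_{n,i} = \E\left[\frac{g_i^2\,\det K}
{\alpha^2\,(\alpha^2+\|H\Sigma g\|^2)^{(n-1)/2}}\right].
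\end{equation}

The denominator depends on $H$ only through one vector, so $H$ can be
integrated out exactly. Let $P$ be the coefficient of $t^n$ in $(1+s_1t)D(t)$,
and let $P^j$ be the same coefficient with the factor $1+s_jt$ removed. Let
$F(\alpha,\gamma) = \alpha^{-1}\E(\alpha^2+\gamma\chi_n^2)^{-(n-1)/2}$, where
the expectation is over a chi-squared variable $\chi^2_n$. Then (Claim
\ref{claim:det})
\begin{equation}
\label{eq:det}
R_{n,i} = -\Big(P\,\la\partial_\la+\sum_{j=1}^dP^js_j\partial_{s_j}\Big)Q,
\qquad\text{where}\ \ Q = (n-1)!\;\E[g_i^2F(\alpha,\gamma)].
\end{equation}

Next, $F$ is a mixture of exponentials of linear functions of
$(\alpha,\gamma)$, so $g$ can be integrated out as well. This yields (Claim
\ref{claim:Q})
\begin{equation}
\label{eq:Q}
Q = \int_0^\infty t^{n-1}e^{-\la t}\,
\sM_n\Big[\prod_{j=1}^d\Delta_j^{-\mu_j/2}\Big]dt,
\qquad\text{where}\ \ \Delta_j = 1+2s_jt+s_j^2t^2\ze^2 .
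\end{equation}
Claim \ref{claim:assemble} combines (\ref{eq:det}) and (\ref{eq:Q}) into
(\ref{eq:exact}), using the homogeneity of $Q$ to remove the derivative in
$s_1$.

\clearpage
\appendix

\section{Supporting Claims for Theorem \ref{thm:main}}

We use the notation of (\ref{eq:p}), (\ref{eq:f}) and (\ref{eq:ST}). The
quantity $\Delta_j$ in (\ref{eq:Q}) satisfies
\begin{equation}
\label{eq:Delta}
\Delta_j = (1+s_jt)^2(1-p_j^2\om), \qquad
\tfrac12\,t\,\partial_t\log\Delta_j
= \tfrac12\,s_j\partial_{s_j}\log\Delta_j
= \frac{p_j-p_j^2\om}{1-p_j^2\om} = \bar p_j .
\end{equation}
The first identity implies
\begin{equation}
\label{eq:WL}
W\Lambda = A_n\,t^{n-1}e^{-\la t}(1+s_1t)\prod_{j=1}^d\Delta_j^{-\mu_j/2}.
\end{equation}

\begin{claim}
\label{claim:f}
Each $f_j$ is positive and non-increasing in $\ze$, and (\ref{eq:Gamma}) holds.
\end{claim}

\begin{proof}
This is clear for $f_0=\Lambda$. Let $j\in J$, and write $a=p_1$, $p=p_j$,
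$\bar p = \bar p_j$, $\rho=\rho_j$ and $\mu=\mu_j$. Let $\varphi=f_j/\Lambda$.
Since $\mu\geq1$,
\begin{equation}
\label{eq:phi}
\varphi \geq 1-\rho+\rho\,\frac{\bar p}{p} = \frac{1-ap\om}{1-p^2\om} > 0 .
\end{equation}
Put $z=\sqrt{1-a^2\om}$. The AM--GM inequality gives
$2ap\om\leq(1-z)+(1+z)p^2\om$. This says that the right side of (\ref{eq:phi})
is at least $(1+z)/2$, which proves (\ref{eq:Gamma}).

For monotonicity, we show that $\partial_\om\log f_j\geq0$. Let
$u = \frac{a(1-p^2\om)}{p(1-ap\om)}$. We have
$\partial_\om\varphi = -\mu p(a-p)/(1-p^2\om)^2$, so (\ref{eq:phi}) gives
\begin{equation}
-\partial_\om\log\varphi \leq \frac{\mu p(a-p)}{(1-p^2\om)(1-ap\om)}
= \frac{p^2}{1-p^2\om}\,\mu(u-1).
\end{equation}
On the other hand, $(1-a^2\om)(1-p^2\om)\leq(1-ap\om)^2$ implies
\begin{equation}
2\,\partial_\om\log\Lambda \geq \frac{a^2}{1-a^2\om}+\frac{\mu p^2}{1-p^2\om}
\geq \frac{p^2}{1-p^2\om}\,(u^2+\mu).
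\end{equation}
The claim follows because $u^2+\mu-2\mu(u-1) = (u-\mu)^2+\mu(3-\mu)\geq0$.
\end{proof}

\begin{claim}
\label{claim:identity}
Identity (\ref{eq:identity}) holds.
\end{claim}

\begin{proof}
Write $L=\int_0^\infty W\sum_{j\in J_0}\pi_j(1-p_j)\phi_j\,dt$, where
$\phi_0=\sM_{n+1}[\Lambda]+\sS[\Lambda]$ and $\phi_j=\sM_n[f_j]$ for $j\in J$.
Neither $p_j$ nor $\phi_j$ depends on $\la$. By Lemma \ref{lem:weights}(b), we
have $\partial_\la W=(1/c-t)W$. Therefore
\begin{equation}
L-c\,\partial_\la L = \int_0^\infty W\sum_{j\in J_0}
\big(ct\,\pi_j-c\,\partial_\la\pi_j\big)(1-p_j)\,\phi_j\,dt .
\end{equation}
The coefficient of $\phi_0$ in the sum is $\la t-\delta$. For $j\in J$, the
relation $s_jt(1-p_j)=p_j$ gives
\begin{equation}
ct\,\pi_j(1-p_j) = \frac{A^j_{n-1}}{A_{n-1}}\,p_j = (1-\pi_j+\delta_j)\,p_j .
\end{equation}
Adding $\delta_j(1-p_j)$ shows that the coefficient of $\phi_j$ is
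$(1-\pi_j)p_j+\delta_j$. Thus
\begin{equation}
\label{eq:Lder}
L-c\,\partial_\la L = \int_0^\infty W\Big\{\la t\,\phi_0
+\sum_{j\in J}(1-\pi_j)p_j\phi_j+\sum_{j\in J}\delta_j(\phi_j-\phi_0)\Big\}dt .
\end{equation}
Now apply (\ref{eq:exact}) with $n+1$ in place of $n$, and express the result
through the same $W$ and $\pi_j$ as above. Since $A^j_n=(1-\pi_j)A_n$, we get
\begin{equation}
\label{eq:next}
R_{n+1,i} = \int_0^\infty W\Big\{\la t\,\sM_{n+1}[\Lambda]
+\sum_{j\in J}(1-\pi_j)p_j\,\sM_{n+1}[f_j]\Big\}dt .
\end{equation}
Subtract (\ref{eq:next}) from (\ref{eq:Lder}), and use
$\phi_j-\phi_0=\sT[\Lambda]-\sM_n[\Lambda-f_j]$.
\end{proof}

\begin{claim}
\label{claim:radial}
Let $w_1=\mu_1$, and let $w_j=\pi_j+(\mu_j-1)(1-(1-\pi_j)\rho_j)$ for $j\in J$.
Then $0\leq w_j\leq\mu_j$ and $\sum_{j=1}^dw_j\leq n+3$, and
(\ref{eq:reduced}) is at least (\ref{eq:reduced2}).
\end{claim}

\begin{proof}
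The bounds on the weights follow from $\pi_j,\rho_j\in[0,1]$,
$\sum_{j\in J}\pi_j\leq n$ and $\sum_{j=1}^d(\mu_j-1)\leq2$.

By (\ref{eq:Delta}) and (\ref{eq:WL}),
\begin{equation}
\partial_t(tW\Lambda) = W\Lambda\Big(n-\la t+p_1-\sum_{j=1}^d\mu_j\bar p_j\Big).
\end{equation}
The linear functional $\sS$ acts only on $\ze$, and $tW\,\sS[\Lambda]$ vanishes
at $t=0$ and $t=\infty$. Applying $\sS$ and integrating over $t$ gives
\begin{equation}
\label{eq:radial}
\int_0^\infty W\la t\,\sS[\Lambda]\,dt
= \int_0^\infty W\,\sS\Big[\Lambda\Big(n+p_1-\sum_{j=1}^d\mu_j\bar p_j\Big)\Big]dt .
\end{equation}
For $j\in J$, the definitions of $f_j$ and $w_j$ give
\begin{equation}
(1-\pi_j)p_jf_j = (\mu_j-w_j)\,\Lambda\bar p_j
+(1-\pi_j)(1-\rho_j)\,\Lambda\,(p_j-\bar p_j).
\end{equation}
The function $\Lambda(p_j-\bar p_j)=\Lambda\,p_j^2(1-p_j)\om/(1-p_j^2\om)$ is
non-increasing in $\ze$. Hence
$(1-\pi_j)p_j\sS[f_j]\geq(\mu_j-w_j)\,\sS[\Lambda\bar p_j]$. Substituting this
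and (\ref{eq:radial}) into (\ref{eq:reduced}) proves the claim.
\end{proof}

The next claim is an elementary inequality needed for Claim \ref{claim:key}.
For $a,\ze\in(0,1)$, both claims use the notation
\begin{equation}
\kappa=\frac{\ze}{1-\ze}, \qquad \tau=\ze^2(1-\ze), \qquad
\ell=1-a^2\om\in[\ze^2,1].
\end{equation}

\begin{claim}
\label{claim:slot}
For $b\in[0,1)$, let $m=\frac{(1-b)^2}{1-b^2\om}$ and
$r=\frac{b^2\ell}{a^2(1-b^2\om)}$. Then
\begin{equation}
\label{eq:slot}
m+(\kappa+\ell)\,r-\ell+\big(3m-\tfrac35\tau\big)\,r \;\geq\; a^2\tau .
\end{equation}
\end{claim}

\begin{proof}
Let $\Phi=m+(\kappa+\ell)r-\ell$ and $v=a^2\om=1-\ell$. Expanding and using
$\om(1+\kappa)=1+\ze$, we find
\begin{equation}
\label{eq:sos}
v(1-b^2\om)\,\Phi=(v-b)^2+b^2\ell\ze, \qquad v(1-b^2\om)\,r=b^2\ell\om .
\end{equation}

\noindent\textbf{Case 1: $m\geq\frac{8}{15}\tau$.}
It suffices to prove $\Phi+\tau r\geq a^2\tau$. By (\ref{eq:sos}), this is
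equivalent to
\begin{equation}
(1-\tau/\om)\,v^2-2vb+(1+C)\,b^2\geq0, \qquad\text{where}\ \
C=(1-v)(\ze+\tau\om)+\tau v^2 .
\end{equation}
This holds if $(1-\tau/\om)(1+C)\geq1$, that is, if
$C\geq\ze^2/(1+\ze-\ze^2)$. Since $2\tau\leq\ze$, the quantity $C$ is
non-increasing in $v\in[0,\om]$. Evaluating it at $v=\om$ gives
$C\geq\ze^3+\tau\om=\ze^2(1-\tau)$. This is enough, because
\begin{equation}
(1-\tau)(1+\ze-\ze^2)=1+\ze(1-\ze)^2\om\geq1 .
\end{equation}

\noindent\textbf{Case 2: $m<\frac{8}{15}\tau$.}
By (\ref{eq:sos}), we have $\Phi\geq r\ze/\om$. Since
$\kappa-\ze/\om=\ze^2/\om$, this rearranges to $r(\ze^2/\om+\ell)\geq\ell-m$.
As $\ze^2\leq\ell$, the left side is at most $2r\ell/\om$ and the right side is
at least $\ell\,(1-\frac{8}{15}(1-\ze))$. Hence $r\geq\om(7+8\ze)/30$. Moreover,
$\frac35\tau\leq\frac{3}{20}\ze/\om$. So the left side of (\ref{eq:slot}) is at
least
\begin{equation}
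\frac{17}{20}\,\frac{r\ze}{\om}\geq\frac{17}{600}\,\ze(7+8\ze)
\geq\ze\Big(\frac{4}{25}+\frac{\ze}{5}\Big)
=\tau+\ze\Big(\ze-\frac25\Big)^2\geq a^2\tau . \qedhere
\end{equation}
\end{proof}

\begin{claim}
\label{claim:key}
Let $n\geq1$. Consider finitely many numbers $a_k\in[0,1)$ with weights
$w_k\in[0,1]$, where $a_1=a>0$, $w_1=1$ and $\sum_kw_k\leq n+3$. Let
\begin{equation}
\Lambda=\prod_k(1-a_k^2\om)^{-1/2}, \qquad
\bar a_k=1-\frac{1-a_k}{1-a_k^2\om}, \qquad
\Gamma=\tfrac12\Lambda\,(1-\sqrt{\ell}\,).
\end{equation}
Then
\begin{equation}
\mathcal{E}:=\sS\Big[\Lambda\Big(n+a-\sum_kw_k\bar a_k\Big)\Big]
+\sT[\Lambda]-\sM_n[\Gamma]\;\geq\;0 .
\end{equation}
\end{claim}

\begin{proof}
Appending entries with $a_k=0$ does not change $\mathcal{E}$, so we may assume
$\sum_kw_k=n+3$. Define
\begin{equation}
Z_k=\frac{a_k^2}{1-a_k^2\om}, \qquad Z=\sum_kZ_k, \qquad
m_k=\frac{(1-a_k)^2}{1-a_k^2\om}, \qquad
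\langle h\rangle=\int_0^1\ze^n(1-\ze)\,\Lambda\,h\,d\ze .
\end{equation}
Note that $\Lambda'=-\ze Z\Lambda$ and $Z_k'=-2\ze Z_k^2$. Integrating the
derivative of $\ze^{n+1}(1-\ze)\Lambda h$ over $[0,1]$ shows that, for every
smooth $h$,
\begin{equation}
\label{eq:ibp}
\big\langle(n+1-\kappa-\ze^2Z)\,h+\ze h'\big\rangle=0 .
\end{equation}
We will bound $2\mathcal{E}$ from below by $\langle\,\cdot\,\rangle$ of a
nonnegative function.

\vspace{5pt}\noindent\textbf{Step 1: The three terms of $\mathcal{E}$.}
We have $n+a-\sum_kw_k\bar a_k=\sum_kw_k(1-\bar a_k)-(3-a)$. Differentiation
gives
\begin{equation}
\sS[\Lambda]=\langle\eta Z\rangle, \qquad
\sT[\Lambda]=\langle(1-\eta)Z\rangle, \qquad
\sS[\Lambda(1-\bar a_k)]=\langle\eta\,(1-\bar a_k)(Z+2Z_k)\rangle .
\end{equation}
Split $2(1-\bar a_k)=(1-\ze^2Z_k)+m_k$. For the first part, (\ref{eq:ibp}) with
$h=\eta Z_k$ gives
\begin{equation}
\big\langle\eta\,(1-\ze^2Z_k)(Z+2Z_k)\big\rangle
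=\big\langle\eta Z+Z_k\big(\eta(1+\kappa-n)-\ze\eta'\big)\big\rangle .
\end{equation}
Next, $\Gamma(1)=0$, and concavity of the square root gives
$1-\sqrt\ell\leq a^2(1-\ze)$. So (\ref{eq:M}) yields
\begin{equation}
2\,\sM_n[\Gamma]=\big\langle(1+\kappa)\big(Z_1+(1-\sqrt\ell\,)(Z-Z_1)\big)\big\rangle
\leq\big\langle(1+\kappa)Z_1+a^2(Z-Z_1)\big\rangle .
\end{equation}
Together, these give $2\mathcal{E}\geq\langle I\rangle$, where
\begin{equation}
\label{eq:I}
\begin{split}
I={}&\eta\,(n-3+2a)Z+\big(\eta(1+\kappa-n)-\ze\eta'\big)\sum_kw_kZ_k
+\eta\sum_kw_km_k(Z+2Z_k)\\
&+2(1-\eta)Z-(1+\kappa)Z_1-a^2(Z-Z_1)\\
&+a^2\eta\,(\kappa-n-1+\ze^2Z)-a^2\ze\eta' .
\end{split}
\end{equation}
The last line has been added at no cost, since it integrates to zero by
(\ref{eq:ibp}) with $h=a^2\eta$.

\vspace{5pt}\noindent\textbf{Step 2: Collecting terms.}
Write $Z=Z_1+U+V$, where $U=\sum_{k\geq2}w_kZ_k$ and
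$V=\sum_{k\geq2}(1-w_k)Z_k$. In (\ref{eq:I}), use the bounds
\begin{equation}
m_1(Z+2Z_1)\geq(1-a)^2(3Z_1+U+V), \qquad
m_k(Z+2Z_k)\geq m_k(Z_1+3Z_k)\quad(k\geq2).
\end{equation}
In the terms of the last line that do not contain $Z$, write $a^2=\ell Z_1$.
We obtain
\begin{equation}
\label{eq:I2}
I\geq C_1Z_1+C_UU+C_VV+\eta\sum_{k\geq2}w_km_k(Z_1+3Z_k),
\end{equation}
where
\begin{align}
C_V&=\eta\,(n-1+a^2\ze^2)+(1-2\eta)+(1-\eta)(1-a^2),\\
C_U&=\eta\,(\kappa+a^2\ze^2)+(1-2\eta)+(1-\eta)(1-a^2)-\ze\eta',\\
C_1&=\eta\,\big(2(1-a)^2-(n+2)\ell-a^2\ze(1-\ze)\big)
+(1-2\eta)(1-\kappa)-(1+\ell)\,\ze\eta' .
\end{align}
The expression for $C_1$ uses $(1-\ell)\kappa=a^2\ze(1+\ze)$ and
$\ell-2(1-a)=a^2\ze^2-(1-a)^2$.

By (\ref{eq:ST}), we have $\eta\leq\frac12$, $1-2\eta=\frac{3}{20}\om^2\eta$
and $0\leq\ze\eta'\leq\frac{3}{10}\om\ze^2\eta$. We also have
$\om\ze^2\leq2\tau$ and $\om(1-\kappa)-4\ze^2=(1-3\ze)(1+2\ze)$. Therefore
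$C_V\geq0$, and
\begin{equation}
\label{eq:C}
\frac{C_U}{\eta}\geq\kappa+\ell-\frac35\tau, \qquad
\frac{C_1}{\eta}\geq-(n+2)\ell+B,
\end{equation}
where
\begin{equation}
B=2(1-a)^2-a^2\ze(1-\ze)+\tfrac{3}{20}\,\om\,(1-3\ze)(1+2\ze).
\end{equation}

\vspace{5pt}\noindent\textbf{Step 3: Nonnegativity.}
Let $r_k=Z_k/Z_1$. Since $\sum_{k\geq2}w_k=n+2\geq3$, combining (\ref{eq:I2}),
(\ref{eq:C}) and Claim \ref{claim:slot} gives
\begin{equation}
\frac{I}{\eta Z_1}\geq\sum_{k\geq2}w_k\Big\{m_k+(\kappa+\ell)r_k-\ell
+\big(3m_k-\tfrac35\tau\big)r_k\Big\}+B\;\geq\;3a^2\tau+B .
\end{equation}
Put $q=\ze(1-\ze)(3\ze-1)$. Using $20\ze-3(1+\ze)(1+2\ze)=(3\ze-1)(3-2\ze)$, we
have
\begin{equation}
3a^2\tau+B=\tfrac{1}{20}(1-\ze)(3\ze-1)^2(3-2\ze)+2(1-a)^2-(1-a^2)\,q .
\end{equation}
Moreover, $(1-a^2)q\leq2(1-a)|q|\leq2(1-a)^2+q^2/2$. Hence
\begin{equation}
3a^2\tau+B\geq\tfrac{1}{20}(1-\ze)(3\ze-1)^2\big\{3-2\ze-10\ze^2(1-\ze)\big\}.
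\end{equation}
The expression in braces equals
$5(2\ze+1)(\ze-\frac34)^2+\frac{1}{16}(3-2\ze)$, which is positive. Thus
$I\geq0$ on $(0,1)$, and so $\mathcal{E}\geq0$.
\end{proof}

\begin{claim}
\label{claim:limits}
$R_n(\la)\to R_n(0)$ as $\la\to0$, and $R_n(\la)\to R_0^*$ as $\la\to\infty$.
\end{claim}

\begin{proof}
With $S=X^TX$, the bias--variance decomposition is
\begin{equation}
R_n(\la)=\sigma^2+\E\big\|\Sigma^{1/2}\la(S+\la I)^{-1}\beta\big\|^2
+\sigma^2\,\E\,\tr\big[\Sigma S(S+\la I)^{-2}\big].
\end{equation}
Bounded convergence applies to the bias term in both limits. The variance term
converges by monotone convergence as $\la\to0$, possibly to $+\infty$. It is at
most $\sigma^2\tr(\Sigma)/(4\la)$, so it vanishes as $\la\to\infty$.
\end{proof}

\section{Proof of Lemma \ref{lem:weights}}

\begin{proof}
Comparing the coefficients of $t^{n-1}$ in
$\partial_tD=\la D+\sum_{j\in J}s_jD/(1+s_jt)$ gives
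\begin{equation}
\label{eq:euler}
nA_n=\la A_{n-1}+\sum_{j\in J}s_jA^j_{n-1}.
\end{equation}
Together with $A_k=A_k^j+s_jA^j_{k-1}$, this proves (a).

Since $\partial_\la D=tD$, we have $\partial_\la A_k=A_{k-1}$, and likewise
$\partial_\la A^j_k=A^j_{k-1}$. Differentiating $1-\pi_j=A^j_n/A_n$ gives
$c\,\partial_\la\pi_j=-\delta_j$. As the weights sum to the constant $n$, it
follows that $c\,\partial_\la\pi_0=\delta$. This proves (b).

The sequences $(A_k)$ and $(A^j_k)$ are log-concave. Indeed, replacing
$e^{\la t}$ by $(1+\la t/N)^N$ gives real-rooted polynomials, so Newton's
inequalities apply, and we may let $N\to\infty$. Therefore
\begin{equation}
\delta_j=\frac{s_j\big((A^j_{n-1})^2-A^j_nA^j_{n-2}\big)}{A_{n-1}A_n}\geq0,
\qquad
\delta=c\,\partial_\la\pi_0=1-\la\,\frac{A_{n-1}^2-A_nA_{n-2}}{A_{n-1}A_n}\leq1 .
\end{equation}
This proves (c).
\end{proof}

\section{Proof of Remark \ref{rem:hilbert}}

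\begin{proof}
Project $x$ and $\beta$ onto the top $d$ eigenvectors of $\Sigma$, and let
$d\to\infty$. The prediction at a test point $x$ is $Y^T(XX^T+\la I)^{-1}Xx$.
For $\la>0$, the vector $(XX^T+\la I)^{-1}Xx$ converges almost surely, and its
norm is at most $\|x\|/(2\sqrt\la)$. It therefore converges in $L^4$. The
noiseless labels are Gaussian and also converge in $L^4$, and the noise is
independent of the features. Hence the truncated risks converge to $R_n(\la)$
for every $n$ and $\la>0$.

Since $\sum_js_j<\infty$, the coefficients of the polynomial $A_n$ converge as
well, so the densities of $\tla$ converge pointwise. Fatou's lemma now gives
(\ref{eq:main}). The proof of Claim \ref{claim:limits} is unchanged.
\end{proof}

\section{Supporting Claims for Theorem \ref{thm:exact}}

We use the notation of (\ref{eq:K}). Let $G_i$ be the $i$th column of $G$, and
let $e$ be the first basis vector of $\R^{n+1}$.

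\begin{claim}
\label{claim:sphere}
$R_n=\sigma^2R_{n,0}+\sum_{i=1}^ds_i\beta_i^2R_{n,i}$, with $R_{n,i}$ given by
(\ref{eq:sphere}).
\end{claim}

\begin{proof}
By block inversion,
\begin{equation}
z:=\frac{K^{-1}e}{e^TK^{-1}e}
=\begin{bmatrix}1\\-(XX^T+\la I)^{-1}Xx\end{bmatrix}.
\end{equation}
Thus the prediction error is the inner product of $z$ with the vector of all
$n+1$ labels. That vector is $\sum_i\sqrt{s_i}\,\beta_iG_i$ plus noise. Changing
the sign of a column of $G$ preserves $z$, so all cross terms have mean zero.
The decomposition therefore holds with $R_{n,0}=\E\|z\|^2$ and
$R_{n,i}=\E(z^TG_i)^2$.

The law of $G$ is invariant under left rotations. So, in the definition of $z$,
we may replace $e$ by an independent uniform unit vector $u$. Given $K$, the
vector $v=K^{-1}u/\|K^{-1}u\|$ is distributed as the direction of a
$N(0,K^{-2})$ vector. Its density with respect to the uniform law on the sphere
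is $\det K/\|Kv\|^{n+1}$ (see \citep{tyler1987}, or integrate the Gaussian
density along rays). Since $u=Kv/\|Kv\|$, we have $z=v\,\|Kv\|/(v^TKv)$. Hence,
with $v$ now uniform and independent of $G$,
\begin{equation}
R_{n,i}=\E\left[(v^TG_i)^2\,\frac{\det K}{(v^TKv)^2\,\|Kv\|^{n-1}}\right],
\end{equation}
where the factor $(v^TG_i)^2$ is replaced by $1$ if $i=0$. By rotation
invariance again, we may set $v=e$. It remains to note that $e^TKe=\alpha$ and
$\|Ke\|^2=\alpha^2+\|H\Sigma g\|^2$.
\end{proof}

\begin{claim}
\label{claim:det}
Identity (\ref{eq:det}) holds.
\end{claim}

\begin{proof}
Condition on $g\neq0$. Let $b=\Sigma g/\sqrt\gamma$ and $\Pi=I-bb^T$. Then
$\xi=Hb$ is a standard Gaussian vector in $\R^n$, it is independent of $H\Pi$,
and $\|H\Sigma g\|^2=\gamma\|\xi\|^2$.

The determinant of $K$ is a constant multiple of
$\det(\la\Sigma^{-1}+gg^T+H^TH)$. In an orthonormal basis starting with $b$, the
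vector $\xi$ enters this matrix quadratically in the corner entry and linearly
in the rest of the first row and column. So $\E[\det K\mid g,\xi]$ is a
polynomial of degree at most two in $\xi$. It is also rotation invariant in
$\xi$. Hence
\begin{equation}
\label{eq:affine}
\E[\det K\mid g,\xi]=T_0+(T-T_0)\,\|\xi\|^2/n ,
\end{equation}
where $T=\E[\det K\mid g]$ and $T_0$ is the value at $\xi=0$.

To compute $T$ and $T_0$, write $(n)_k=n(n-1)\cdots(n-k+1)$. For a set $S$ of
columns, the matrix $H_S^TH_S$ has expected determinant $(n)_{|S|}$ and expected
adjugate $(n)_{|S|-1}I$. Thus
$\E[\det(G_S^TG_S)\mid g]=(n)_{|S|}+(n)_{|S|-1}\|g_S\|^2$. Expanding in
principal minors gives
$\det K=\sum_S\la^{n+1-|S|}\det(G_S^TG_S)\prod_{j\in S}s_j$, and therefore
\begin{equation}
\label{eq:T}
T=n!\Big(\la P+\sum_{j=1}^ds_jg_j^2P^j\Big).
\end{equation}
When $\xi=0$, the matrix $K$ is block diagonal with blocks $\alpha$ and
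$\la I+H\Pi\Sigma\Pi H^T$. By the same expansion, the expected determinant of
the second block is $n!$ times the coefficient of $t^n$ in
$e^{\la t}\det(I+t\Pi\Sigma\Pi)$. Since
$\det(I+t\Pi\Sigma\Pi)=b^T\mathrm{adj}(I+t\Sigma)\,b$, we get
\begin{equation}
\label{eq:T0}
T_0=n!\,\frac{\alpha}{\gamma}\sum_{j=1}^ds_j^2g_j^2P^j .
\end{equation}

Now let $\psi=(\alpha^2+\gamma\|\xi\|^2)^{-(n-1)/2}$. Define
$h=\E_\xi[\psi]=\alpha F$ and $h_+=\E_\xi[\psi\|\xi\|^2]/n$. Differentiating
the density of $\gamma\chi^2_n$ in $\gamma$ gives
$2\gamma\,\partial_\gamma h=n(h_+-h)$. Homogeneity gives
$\alpha\,\partial_\alpha h+2\gamma\,\partial_\gamma h=-(n-1)h$. Together, these
imply
\begin{equation}
\label{eq:h}
h_+=\frac{h-\alpha\,\partial_\alpha h}{n}=-\frac{\alpha^2}{n}\,\partial_\alpha F,
\qquad
h-h_+=-\frac{2\alpha\gamma}{n}\,\partial_\gamma F .
\end{equation}
Combining (\ref{eq:affine})--(\ref{eq:h}), we obtain
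\begin{equation}
\begin{split}
\frac{\E[\psi\det K\mid g]}{\alpha^2}
&=\frac{Th_++T_0(h-h_+)}{\alpha^2}\\
&=-(n-1)!\,\Big\{P\la\,\partial_\alpha F+\sum_{j=1}^dP^j
\big(s_jg_j^2\,\partial_\alpha F+2s_j^2g_j^2\,\partial_\gamma F\big)\Big\}.
\end{split}
\end{equation}
By the chain rule, the expression in braces is
$(P\la\partial_\la+\sum_jP^js_j\partial_{s_j})F(\alpha,\gamma)$. Multiply by
$g_i^2$, average over $g$, and use (\ref{eq:sphere}). The derivatives commute
with this average because $\partial_\alpha F$ and $\partial_\gamma F$ are
bounded when $\alpha$ is bounded away from zero.
\end{proof}

\begin{claim}
\label{claim:Q}
Identity (\ref{eq:Q}) holds.
\end{claim}

\begin{proof}
We first show that
\begin{equation}
\label{eq:F}
(n-1)!\,F(\alpha,\gamma)=\int_0^\infty t^{n-1}\,
\sM_n\big[e^{-\alpha t-\gamma\ze^2t^2/2}\big]\,dt .
\end{equation}
For $n=1$, both sides equal $1/\alpha$. For $n\geq2$, the Fourier transform of
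$e^{-\alpha\|w\|}$ on $\R^n$ at frequency $k$ is the Poisson kernel, a constant
multiple of $\alpha(\alpha^2+\|k\|^2)^{-(n+1)/2}$. Integrating it in $\alpha$
gives
\begin{equation}
(\alpha^2+\|k\|^2)^{-(n-1)/2}=C_n\int_{\R^n}\cos(k^Tw)\,
\frac{e^{-\alpha\|w\|}}{\|w\|}\,dw ,
\end{equation}
where $C_n$ depends only on $n$. Average over $k\sim N(0,\gamma I)$ and pass to
polar coordinates. This gives
\begin{equation}
\alpha F(\alpha,\gamma)=\frac{1}{(n-2)!}\int_0^\infty
u^{n-2}e^{-\alpha u-\gamma u^2/2}\,du ,
\end{equation}
where the constant is determined by the case $\gamma=0$. Writing
$e^{-\alpha u}/\alpha=\int_u^\infty e^{-\alpha t}dt$ and substituting $u=\ze t$
proves (\ref{eq:F}).

The coordinates of $g$ are independent standard Gaussians, so
\begin{equation}
\E\big[g_i^2\,e^{-\alpha t-\gamma\ze^2t^2/2}\big]
=e^{-\la t}\,\E\Big[g_i^2\prod_{j=1}^de^{-(\Delta_j-1)g_j^2/2}\Big]
=e^{-\la t}\prod_{j=1}^d\Delta_j^{-\mu_j/2}.
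\end{equation}
The claim follows from (\ref{eq:F}) and Tonelli's theorem.
\end{proof}

\begin{claim}
\label{claim:assemble}
Identities (\ref{eq:det}) and (\ref{eq:Q}) imply (\ref{eq:exact}).
\end{claim}

\begin{proof}
Let $Q_0=-\la\,\partial_\la Q$ and $Q_j=-s_j\partial_{s_j}Q$. Since $Q$ is
homogeneous of degree $-n$ in $(\la,s_1,\ldots,s_d)$, we have
$\sum_{j=0}^dQ_j=nQ$. By the definitions of $P$ and $P^j$,
\begin{equation}
P=A_n+s_1A_{n-1}, \qquad P^1=A_n, \qquad
P^j=A_n+(s_1-s_j)A^j_{n-1}\quad(j\in J).
\end{equation}
Substituting these into (\ref{eq:det}) and using (\ref{eq:euler}), we get
\begin{equation}
\label{eq:assemble}
R_{n,i}=A_{n-1}\big(\la Q+s_1Q_0\big)
+\sum_{j\in J}A^j_{n-1}\big(s_jQ+(s_1-s_j)Q_j\big).
\end{equation}
By (\ref{eq:Q}) and (\ref{eq:WL}),
\begin{equation}
Q=\int_0^\infty\frac{W\,\sM_n[\Lambda]}{A_n(1+s_1t)}\,dt .
\end{equation}
By (\ref{eq:Q}) and (\ref{eq:Delta}), the quantities $Q_0$ and $Q_j$ are given
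by the same integral with $\Lambda$ replaced by $\la t\Lambda$ and
$\mu_j\bar p_j\Lambda$, respectively. Hence the first term of
(\ref{eq:assemble}) is $\int_0^\infty W\pi_0\,\sM_n[f_0]\,dt$. For $j\in J$, we
have $\rho_j=(s_1-s_j)t/(1+s_1t)$, which gives
\begin{equation}
\frac{s_j+\mu_j(s_1-s_j)\bar p_j}{1+s_1t}
=s_j(1-p_j)\Big(1-\rho_j+\mu_j\rho_j\frac{\bar p_j}{p_j}\Big).
\end{equation}
So the $j$th term of (\ref{eq:assemble}) is
$\int_0^\infty W\pi_j(1-p_j)\,\sM_n[f_j]\,dt$. Summing the terms proves
(\ref{eq:exact}).
\end{proof}

\end{document}
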